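# Superposition Coding is Optimal for the $K$-Receiver Less Noisy Poisson Broadcast Channel with Large Dark Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes the capacity region of the less noisy continuous-time Poisson broadcast channel with any number of receivers, provided that the input referred dark noise of every receiver is at least 250 times the peak input. The region is achieved by superposition coding. The constant does not depend on the number of receivers, and the receivers may be arbitrarily close to one another in the less noisy order. Smaller positive dark noises are also allowed if they are sufficiently close to one another, or if they are monotone along the less noisy order. In the monotone case the region has an explicit form. Earlier converses for less noisy channels cover up to three receivers and the interleavable channels of Nair and Wang. Our result includes an open set of channels that are not interleavable.

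## I. Introduction

The continuous-time Poisson channel describes an optical link with direct detection. Its capacity was found by Kabanov [1], Davis [2], and Wyner [3]. In [4], Lapidoth, Telatar, and Urbanke determined when the two-receiver Poisson broadcast channel (P-BC) is degraded. In [5], Kim, Nachman, and El Gamal showed that superposition coding [7] is optimal for a much larger set of parameters. The main reason is that two Poisson receivers with large dark noise can nearly always be compared in the less noisy order, even when neither is a degraded version of the other. In [6], Shende and Wagner rederived the capacity region of the more capable P-BC using stochastic calculus.

With more receivers, the difference between these two orders becomes important. Superposition coding is optimal for degraded channels with any number of receivers [8], [9]. For less noisy channels it was shown to be optimal by Körner and Marton [10] for two receivers, and by Nair and Wang [11] for three. Nair and Wang also treated a class they call interleavable, and left the case of four or more receivers open. The recent advances on the general broadcast channel in [12], [13] concern two receivers. Hence the less noisy ordering found in [5] does not by itself give the capacity region of a larger optical network.

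We consider the P-BC with $K\ge2$ receivers. The input is a waveform $X(t)\in[0,1]$, $0\le t\le T$. Receiver $k$ observes a Poisson process of rate $A_k(X(t)+s_k)$, where $A_k>0$ is its gain and $s_k>0$ is its input referred dark noise. The messages $M_1,\dots,M_K$ are independent and uniform, and receiver $k$ wishes to recover $M_k$, which has rate $R_k$ nats per unit time. Codes and the capacity region are defined as in [14].

Our main result is that superposition coding is optimal for every less noisy P-BC with $\min_k s_k\ge250$, whatever the value of $K$. Large dark noise is also the regime in which the "almost always" statement of [5] is made.

The difficulty in the converse is that the auxiliary variable of each layer must contain some channel outputs, while the auxiliary variables of different layers must be nested. Following [11], we use the outputs of a degraded chain of virtual receivers. In [11], each virtual receiver lies between two consecutive real ones, which is not possible here in general. We take the virtual receivers slightly weaker than the real ones instead. This produces a superposition scheme and an error term. We then show that the error term is at most the amount by which that scheme falls short of the best superposition scheme.

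Section II describes the inner bound. Section III sets up the converse and treats monotone dark noises. Section IV proves the main result, and Section V adds an average power constraint. Section VI discusses what remains open.

## II. Superposition coding inner bound

Hold the input constant on slots of length $\Delta$, and let $Y_k^\Delta$ indicate whether receiver $k$ sees a photon in a slot. For $X\sim\mathrm{Bern}(q)$, the ratio $I(X;Y_k^\Delta)/\Delta$ converges as $\Delta\to0$ to [3]

$$I_k(q)=A_k\big(q(1+s_k)\log(1+s_k)+(1-q)s_k\log s_k-(q+s_k)\log(q+s_k)\big).$$

Let $f_k(x)=-I_k''(x)=A_k/(x+s_k)$.

**Definition 1** (Less noisy P-BC [5], [15]). The P-BC is *less noisy* if $I_{k-1}-I_k$ is concave for $k=2,\dots,K$, that is, if $f_1\ge\dots\ge f_K$ on $[0,1]$. Equivalently, $A_k/s_k$ and $A_k/(1+s_k)$ are both nonincreasing in $k$.

It is convenient to describe a superposition scheme by the conditional means of its input.

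**Definition 2.** A *splitting of* $q$ is a $[0,1]$-valued martingale $Q=(Q_{K+1},Q_K,\dots,Q_1)$, taken in this order, with $Q_{K+1}=q$ and $Q_1\in\{0,1\}$. The region $\mathscr R$ is the set of nonnegative rate tuples such that

$$R_k\le \mathsf E\big[I_k(Q_{k+1})-I_k(Q_k)\big],\qquad k=1,\dots,K, \tag{1}$$

for some splitting of some $q\in[0,1]$.

This region is achievable for every less noisy P-BC. For a splitting with finitely many values, use superposition coding with $X=Q_1$ and $U_k=(Q_k,\dots,Q_K)$. Receiver $k$ decodes layers $K,\dots,k$ in turn. As $\Delta\to0$, it can decode layer $j\ge k$ at any rate below

$$\lim_{\Delta\to0} I(U_j;Y_k^\Delta|U_{j+1})/\Delta=\mathsf E[I_k(Q_{j+1})-I_k(Q_j)].$$

This is at least the bound on $R_j$ in (1), because $I_k-I_j$ is concave. A general splitting is approximated by quantizing the $U_k$.

The region $\mathscr R$ is compact, since the martingale property is preserved under weak limits on $[0,1]^{K+1}$. It is convex, since a time sharing variable can be included in layer $K$.

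For a function $g$ on $[0,1]$, write

$$B_g(x,y)=\int_y^x(x-v)g(v)\,dv.$$

If $w''=g$, then $B_g(x,y)=w(x)-w(y)-w'(y)(x-y)$. This quantity is linear in $g$ and is nonnegative when $g\ge0$. Given weights $\mu_1,\dots,\mu_K\ge0$, let $u_k=\mu_kf_k$. The weighted sum of the bounds in (1) is

$$J(Q)=\sum_{k=1}^K\mathsf E B_{u_k}(Q_k,Q_{k+1})=\mu_KI_K(q)+\sum_{k=2}^K\mathsf E\big[\mu_{k-1}I_{k-1}(Q_k)-\mu_kI_k(Q_k)\big]. \tag{2}$$

Thus $u_k$ plays the role of the marginal utility of receiver $k$, as in [16]. Let $V(q)$ be the maximum of $J(Q)$ over the splittings of $q$. By time sharing, $V$ is concave.

**Lemma 1.** For a less noisy P-BC, any nonnegative weights can be increased, without changing $V$, so that for every $k\ge2$,

$$\mu_{k-1}\le\mu_k\qquad\text{and}\qquad u_{k-1}(x)\ge u_k(x)\ \text{ for some }x\in[0,1]. \tag{3}$$

*Proof.* If $u_k\le u_{k-1}$ everywhere, replacing $Q_k$ by $Q_{k+1}$ empties layer $k$ and does not decrease $J$. So $V$ does not depend on $\mu_k$ while this inequality holds. Similarly, $V$ does not depend on $\mu_{k-1}$ while $u_{k-1}\le u_k$ everywhere.

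First, for $k=2,\dots,K$, raise $\mu_k$ to $\mu_{k-1}$ if it is smaller. Then, for $k=K,\dots,2$, if $u_{k-1}<u_k$ everywhere, raise $\mu_{k-1}$ until the two functions touch. The second step keeps $\mu_{k-1}\le\mu_k$, because $f_{k-1}\ge f_k$. ∎

**Definition 3** (Interleavable channel [11]). A broadcast channel is *interleavable* if there are virtual receivers with $X\to Z_1\to\dots\to Z_{K-1}$ a Markov chain, such that $Y_k$ is less noisy than $Z_k$ and $Z_k$ is less noisy than $Y_{k+1}$ for every $k<K$.

Superposition coding is optimal for such channels [11]. Appendix C exhibits an open set of less noisy P-BCs with large dark noise whose slotted versions are not interleavable.

## III. Less noisy P-BC with monotone dark noise

We begin with the part of the converse that is common to all our results.

Fix a code of duration $T$. Replace each codeword $x(t)$ by the binary function $1\{v\le x(t)\}$ on $[0,T]\times[0,1]$. Let receiver $k$ observe a Poisson process on this rectangle with intensity $A_k(1\{v\le x(t)\}+s_k)$. Projection onto $[0,T]$ recovers its original output, so this can only help.

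There are finitely many codewords, so the rectangle splits into finitely many cells on each of which every codeword is constant. The photon counts in the cells are sufficient statistics. We may therefore regard the input as a binary vector $\mathbf X=(X_i)$, where cell $i$ has area $T_i$ and $\sum_iT_i=T$. Let $q_i=\mathsf E X_i$, and let $\bar q=\sum_i(T_i/T)q_i$ be the average power of the code.

A *detector* $\nu=(A,s)$ produces independent Poisson counts with means $T_iA(X_i+s)$. Define $I_\nu$ and $f_\nu$ as above, and write $\theta\nu=(\theta A,s)$ and $\nu_k=(A_k,s_k)$. For a finite formal sum $\omega$ of detectors, $Y(\omega)$ denotes all their outputs, drawn independently given $\mathbf X$. The sum $\theta\nu+\theta'\nu$ is equivalent to $(\theta+\theta')\nu$, because the total counts are sufficient.

Let $M_k^K=(M_k,\dots,M_K)$, and define

$$F_k(\omega)=I(\mathbf X;Y(\omega)|M_k^K),\qquad \langle h\rangle_{k,\omega}=\sum_i\frac{T_i}{T}\,\mathsf E\,h\big(\mathsf E[X_i|M_k^K,Y(\omega)]\big).$$

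For small $\theta$, the detector $\theta\nu$ sees more than one photon with probability $O(\theta^2)$. Expanding to first order gives the standard formula (cf. [1], [17])

$$\frac{d}{d\theta}F_k(\omega+\theta\nu)=T\langle I_\nu\rangle_{k,\omega+\theta\nu}. \tag{4}$$

These partial derivatives are continuous in all the gains, so they can be integrated along line segments. With

$$\eta_k=\tau\nu_{k-1}+(1-\tau)\nu_k,\qquad 0\le\tau\le1,$$

we obtain a continuous form of the Csiszár–Körner identity [18]:

$$F_k(\nu_{k-1})-F_k(\nu_k)=T\int_0^1\langle I_{k-1}-I_k\rangle_{k,\eta_k}\,d\tau. \tag{5}$$

For a reliable sequence of codes, Fano's inequality gives $TR_k\le F_{k+1}(\nu_k)-F_k(\nu_k)+o(T)$. Also $F_1=0$, and (4) and Jensen's inequality give $F_{n+1}(\nu_n)\le\sum_iT_iI_n(q_i)$. Hence, for every $n\le K$,

$$\sum_{k=1}^n\mu_kR_k\le\mu_n\sum_i\frac{T_i}{T}I_n(q_i)+\sum_{k=2}^n\Gamma_k+o(1), \tag{6}$$

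where

$$T\,\Gamma_k=\mu_{k-1}\big(F_k(\nu_{k-1})-F_k(\nu_k)\big)-(\mu_k-\mu_{k-1})F_k(\nu_k). \tag{7}$$

When the dark noises are monotone, the terms $\Gamma_k$ can be bounded one at a time. The optimal scheme is then a cascade of the Z-channels found in [5] for two receivers.

**Theorem 1.** Consider a less noisy $K$-receiver P-BC.

1. If $s_1\le\dots\le s_K$, the capacity region is the set of rate tuples such that
$$R_k\le(1-q)\left(\frac{I_k(p_{k+1})}{1-p_{k+1}}-\frac{I_k(p_k)}{1-p_k}\right),\qquad k=1,\dots,K,$$
for some $0=p_1\le\dots\le p_{K+1}=q<1$.
2. If $s_1\ge\dots\ge s_K$, the capacity region is the set of rate tuples such that
$$R_k\le q\left(\frac{I_k(p_{k+1})}{p_{k+1}}-\frac{I_k(p_k)}{p_k}\right),\qquad k=1,\dots,K,$$
for some $1=p_1\ge\dots\ge p_{K+1}=q>0$.

*Proof.* We prove part 1. Part 2 follows by the same argument with $x$ and $1-x$ interchanged. For achievability, use the splitting with $Q_k\in\{p_k,1\}$.

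For the converse, (4) and the concavity of $I_k$ give

$$F_k(\nu_k)=T\int_0^1\langle I_k\rangle_{k,(1-\tau)\nu_k}\,d\tau\ge T\int_0^1\langle I_k\rangle_{k,\eta_k}\,d\tau.$$

Together with (5), this shows that for $\mu_k\ge\mu_{k-1}$,

$$\Gamma_k\le\int_0^1\langle\mu_{k-1}I_{k-1}-\mu_kI_k\rangle_{k,\eta_k}\,d\tau. \tag{8}$$

As in [5, Lemma 1], consider $h_k(p)=I_k(p)/(1-p)$. Its derivative is

$$h_k'(p)=(1-p)^{-2}\int_p^1(1-v)f_k(v)\,dv>0.$$

The ratio $f_{k-1}/f_k$ is at least 1, and it is nonincreasing because $s_{k-1}\le s_k$. Both properties pass to $h_{k-1}'/h_k'$.

Let $(R_1,\dots,R_K)$ be achieved by a sequence of codes with $\bar q\to q$. If $q=1$, all rates are zero, so assume $q<1$. Starting from $p_1=0$, choose $p_{k+1}\le q$ with $R_k=(1-q)(h_k(p_{k+1})-h_k(p_k))$. If this is possible for every $k$, we increase $p_{K+1}$ to $q$ and are done. Otherwise there is a first $n$ with

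$$R_n>(1-q)\big(h_n(q)-h_n(p_n)\big). \tag{9}$$

Set $\mu_1=1$ and $\mu_k=\mu_{k-1}h_{k-1}'(p_k)/h_k'(p_k)$ for $2\le k\le n$. Then $\mu_{k-1}h_{k-1}-\mu_kh_k$ is maximized at $p_k$, so (8) gives

$$\Gamma_k\le(1-\bar q)\big(\mu_{k-1}h_{k-1}(p_k)-\mu_kh_k(p_k)\big).$$

With $p_{n+1}=q$, the bound (6) yields $\sum_{k\le n}\mu_kR_k\le(1-q)\sum_{k\le n}\mu_k(h_k(p_{k+1})-h_k(p_k))$. This contradicts (9). ∎

## IV. Less noisy P-BC with large dark noise

For general dark noises, the distributions that maximize the separate bounds (8) need not fit together into a martingale. The terms $\Gamma_k$ must then be bounded jointly. Define

$$L=\max_k\Big(1+\frac1{s_k}\Big),\qquad \rho=\frac1L\min_k\Big(1+\frac1{s_k}\Big),\qquad \varepsilon=1-\rho^2.$$

Let $\mathcal K$ be the set of continuous functions $g\ge0$ on $[0,1]$ such that $x^3g(x)$ is nondecreasing and $(1-x)^3g(x)$ is nonincreasing. It contains every $f_k$.

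Degrading an observation decreases the mean of every convex function of the posterior. The first lemma gives two classes of convex functions for which a weaker comparison of Poisson detectors is enough.

**Lemma 2.** Let $\mathbf X$ be any random binary vector. Fix a cell $i$, and let $P(\omega)=\mathsf E[X_i|Y(\omega)]$. For detectors $\nu=(A,s)$ and $\nu'=(A',s')$ and any $\omega$,

$$\mathsf E\,w(P(\omega+\nu'))\le\mathsf E\,w(P(\omega+\nu))$$

in each of the following cases.

1. $f_{\nu'}\le f_\nu$ on $[0,1]$, and $w''\in\mathcal K$.
2. $s'\ge s$, $\ f_{\nu'}(1)/f_\nu(1)\le(1+1/s')/(1+1/s)$, and $w''=a/(bc)$ for affine functions $a\ge0$, $b>0$, $c>0$ on $[0,1]$.

The proof is in Appendix A. The second lemma concerns a single splitting, and its constant does not depend on $K$.

**Lemma 3.** Suppose that for $k=2,\dots,K$ there are a number $\alpha_k\ge0$ and an affine function $\delta_k\ge0$ on $[0,1]$ such that

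$$\alpha_k\le\max_x\delta_k(x),\qquad u_k-u_{k-1}\ge\alpha_k-\delta_k. \tag{10}$$

Let $Q$ be a splitting of $q$ that is a martingale with respect to $\mathcal F_{K+1}\subseteq\dots\subseteq\mathcal F_1$. Let $P_K,\dots,P_1$ be $[0,1]$-valued random variables with $\mathsf E[P_k|\mathcal F_k]=Q_k$ and $P_1=Q_1$. Assume that

$$\mathsf E[w(P_k)|\mathcal F_k]\le\mathsf E[w(P_{k-1})|\mathcal F_k]\qquad\text{whenever }k\ge2\text{ and }w''\in\mathcal K. \tag{11}$$

Define $m_k[g]=\mathsf E[B_g(P_k,Q_k)|\mathcal F_k]$. Then

$$\sum_{k=2}^K\mathsf E\,m_k\Big[\frac{\alpha_k}{120}-\delta_k\Big]\le V(q)-J(Q).$$

The proof is in Appendix B. We can now state the main result.

**Theorem 2.** The capacity region of a less noisy $K$-receiver P-BC is $\mathscr R$ in each of the following cases.

1. $\varepsilon L^3\le1/120$. In particular, this holds if $s_k\ge250$ for every $k$.
2. For every $k\ge2$,
$$\min_x\Big(\frac{f_{k-1}(x)}{f_k(x)}-1\Big)\ge\varepsilon\max_x\Big(\frac{f_{k-1}(x)}{f_k(x)}-1\Big).$$

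Part 1 places no condition on the gains beyond the less noisy order. For every $s>0$, it also applies when all the dark noises lie in a small enough neighborhood of $s$, whose size does not depend on $K$.

*Proof.* If every $s_k\ge250$, then $L\le1.004$ and $\rho\ge1/L$, so $\varepsilon L^3\le L^3-L<1/120$. It remains to prove the converse. By Lemma 1, it suffices to show that

$$\sum_k\mu_kR_k\le V(\bar q)+o(1) \tag{12}$$

for all weights that satisfy (3).

*Virtual receivers.* Let $\beta_k$ be the detector with dark noise $\max_js_j$ and with $f_{\beta_k}(1)=\rho f_k(1)$. These detectors share one dark noise and have nonincreasing gains, so they form a degraded chain. The ratio $f_{\beta_k}/f_k$ is monotone, equals $\rho$ at 1, and lies in $[\rho^2,\rho]$ at 0. Therefore

$$0\le f_k-f_{\beta_k}\le\varepsilon f_k. \tag{13}$$

Fix a cell $i$ and $\xi,\tau\in[0,1]$. Generate $Y(\xi\beta_{k-1})$ by adjoining to $Y(\xi\beta_k)$ an independent detector that supplies the extra gain. Let $\mathcal F_{K+1}$ be trivial, and set

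$$\mathcal F_k=\sigma\big(M_k^K,Y(\xi\beta_k)\big),\qquad Q_k=\mathsf E[X_i|\mathcal F_k].$$

These $\sigma$-fields are nested and $Q_1=X_i$, so $Q$ is a splitting of $q_i$. Using fresh observations, define $P_1=X_i$ and

$$P_k=\mathsf E\big[X_i\,\big|\,\mathcal F_k,Y((1-\xi)\eta_k)\big],\qquad k\ge2.$$

Then $\mathsf E[P_k|\mathcal F_k]=Q_k$.

We check (11). For $k=2$ it is Jensen's inequality. For $k\ge3$, condition on $\mathcal F_k$ and apply part 1 of Lemma 2 to each of the two detectors in $(1-\xi)\eta_k$. This replaces $\eta_k$ by $\eta_{k-1}$. Jensen's inequality then enlarges $\mathcal F_k$ to $\mathcal F_{k-1}$ inside the posterior.

*Bounding $\Gamma_k$.* Let $\overline{\mathsf E}$ denote expectation followed by averaging over $i$, with weights $T_i/T$, and over uniform $\xi$ and $\tau$.

The function $w=I_k-I_{k-1}$ has $w''=f_{k-1}-f_k$, which is of the form required in part 2 of Lemma 2. By the definition of $\rho$, that part applies with $\nu'=\theta\beta_k$ and with either $\nu=\theta\nu_{k-1}$ or $\nu=\theta\nu_k$. So the integrand in (5) does not decrease when $\eta_k$ is replaced by $\xi\beta_k+(1-\xi)\eta_k$. Hence

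$$\frac{F_k(\nu_{k-1})-F_k(\nu_k)}T\le\overline{\mathsf E}\,(I_{k-1}-I_k)(P_k)=\overline{\mathsf E}\big[(I_{k-1}-I_k)(Q_k)-m_k[f_{k-1}-f_k]\big]. \tag{14}$$

Next, let $P_k^0=\mathsf E[X_i|\mathcal F_k,Y((1-\xi)\nu_k)]$. Integrate (4) from $0$ to $\beta_k$, and then along the segment $\xi\beta_k+(1-\xi)\nu_k$ from $\beta_k$ to $\nu_k$. This gives

$$\begin{aligned}
\frac{F_k(\nu_k)}T&=\overline{\mathsf E}\big[I_{\beta_k}(Q_k)+(I_k-I_{\beta_k})(P_k^0)\big]\\
&=\overline{\mathsf E}\big[I_k(Q_k)-B_{f_k-f_{\beta_k}}(P_k^0,Q_k)\big]\\
&\overset{(a)}\ge\overline{\mathsf E}\big[I_k(Q_k)-\varepsilon B_{f_k}(P_k^0,Q_k)\big]\\
&\overset{(b)}\ge\overline{\mathsf E}\big[I_k(Q_k)-\varepsilon\,m_k[f_k]\big].
\end{aligned} \tag{15}$$

Step $(a)$ uses (13). Step $(b)$ uses part 1 of Lemma 2 with $w''=f_k$ to replace $\nu_k$ by $\eta_k$.

Let $C_k=(\mu_k-\mu_{k-1})f_k$ and $D_k=\mu_{k-1}(f_{k-1}-f_k)$. Both are nonnegative, and $u_k-u_{k-1}=C_k-D_k$. Substituting (14) and (15) into (7), and using (6) and (2), we obtain

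$$\sum_k\mu_kR_k\le\overline{\mathsf E}\Big[J(Q)+\sum_{k=2}^Km_k[\varepsilon C_k-D_k]\Big]+o(1). \tag{16}$$

*The error term.* By (3), $\mu_k-\mu_{k-1}\le\mu_{k-1}\max_x(f_{k-1}/f_k-1)$. In case 2 this gives $\varepsilon C_k\le D_k$, so the error term in (16) is nonpositive.

In case 1, define

$$\alpha_k=C_k(1),\qquad \delta_k(x)=D_k(x)\,\frac{(x+s_{k-1})(x+s_k)}{s_{k-1}s_k}.$$

The function $\delta_k$ is affine, and

$$\alpha_k\le C_k\le L\alpha_k,\qquad D_k\le\delta_k\le L^2D_k.$$

By (3), $C_k(x)\le D_k(x)$ for some $x$. Thus both conditions in (10) hold. Moreover,

$$\varepsilon C_k-D_k\le L^{-2}(\varepsilon L^3\alpha_k-\delta_k)\le L^{-2}\Big(\frac{\alpha_k}{120}-\delta_k\Big).$$

For each $(i,\xi,\tau)$, Lemma 3 now bounds the expected error term by $L^{-2}(V(q_i)-J(Q))$, which is at most $V(q_i)-J(Q)$.

In both cases, the right side of (16) is at most $\sum_i(T_i/T)V(q_i)+o(1)$. The concavity of $V$ gives (12). ∎

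**Remark 1.** Draw the pairs $(A_k,s_k)$ independently and uniformly from $[0,1]\times[0,b]$. Appendix D shows that, after relabeling the receivers, part 1 of Theorem 2 applies with probability at least $1-\binom K2/b-250K/b$. So the conclusion of [5] that superposition coding is almost always optimal persists as $b\to\infty$ for any $K=o(\sqrt b)$.

## V. Average power constraint

Suppose that every codeword must also satisfy $\frac1T\int_0^Tx(t)\,dt\le\sigma$, where $0<\sigma\le1$.

**Theorem 3.** Under this constraint, Theorems 1 and 2 hold with the added restriction $q\le\sigma$ in the description of each region.

*Proof.* Achievability follows from superposition coding with an input cost. The reduction in Section III preserves average power, so $\bar q\le\sigma$. In the proof of Theorem 1, $q$ is a limit of $\bar q$. In the proof of Theorem 2, (12) bounds every weighted sum rate by $\max_{q\le\sigma}V(q)$, which is the support function of the restricted region. ∎

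## VI. Final remarks

We showed that superposition coding achieves the capacity region of the less noisy P-BC with any number of receivers when the dark noises are large, nearly equal, or monotone. We have not proved this for every less noisy P-BC. The case that remains has four or more receivers and dark noises that are not all large, not close together, and not monotone, with part 2 of Theorem 2 also failing.

The constant 250 has not been optimized. Better constants alone would not settle the remaining case, because our proof needs a degraded chain of virtual receivers that stays close to the real ones.

The Poisson structure is used in two places. In Lemma 2, a weak detector moves the posterior by a single jump for each cell. In Lemma 3, the difference between consecutive receivers is comparable to an affine function, so it can be relatively small only near an endpoint of $[0,1]$. We make no claim about general less noisy channels. The two-receiver parameter range left open in [5] is not less noisy, and it is not addressed here.

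## References

[1] Y. M. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, vol. 23, 1978.

[2] M. H. A. Davis, "Capacity and cutoff rate for Poisson-type channels," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[3] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[4] A. Lapidoth, İ. E. Telatar, and R. Urbanke, "On wide-band broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] H. Kim, B. Nachman, and A. El Gamal, "Superposition coding is almost always optimal for the Poisson broadcast channel," arXiv:1508.04228, 2015.

[6] N. V. Shende and A. B. Wagner, "The stochastic-calculus approach to multi-receiver Poisson channels," arXiv:1708.04258, 2017.

[7] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[8] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

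[9] R. G. Gallager, "Capacity and coding for degraded broadcast channels," *Probl. Inf. Transm.*, vol. 10, 1974.

[10] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory* (Keszthely, 1975), North-Holland, 1977.

[11] C. Nair and Z. V. Wang, "The capacity region of the three receiver less noisy broadcast channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011. See also arXiv:1001.1799.

[12] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[13] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

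[16] D. N. C. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 1997.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and conditional mean estimation in Poisson channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[18] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

## Appendix A: Proof of Lemma 2

We first compute the effect of adding a weak detector $\theta\nu$ to an arbitrary observation $Y$. For a cell $j$, let

$$q=\mathsf E[X_j|Y],\qquad p_b=\mathsf E[X_i|X_j=b,Y],\qquad W(y)=w\big((1-y)p_0+yp_1\big).$$

Cells with $q\in\{0,1\}$ contribute nothing below and are omitted.

The new detector sees one photon, in cell $j$, with conditional probability $\theta T_jA(q+s)+O(\theta^2)$. Up to $O(\theta)$, this moves the posterior of $X_j$ to

$$z=\frac{q(1+s)}{q+s},$$

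and the posterior of $X_i$ to $(1-z)p_0+zp_1$. If no photon is seen, the posterior moves by $O(\theta)$. Since its mean is unchanged, the derivative of $\mathsf E\,w$ of the posterior at $\theta=0$ is $\sum_jT_j\,\mathsf E\Lambda_\nu$, where

$$\Lambda_\nu=A(q+s)B_{W''}(z,q).$$

This derivative is continuous in the gains of the detectors that make up $Y$. Differentiating along $\omega+(1-\theta)\nu'+\theta\nu$, we see that it suffices to prove $\Lambda_{\nu'}\le\Lambda_\nu$ for all $q,p_0,p_1$.

Put

$$H(z)=\frac{B_{W''}(z,q)}{(z-q)^2}=\int_0^1(1-\theta)W''\big((1-\theta)q+\theta z\big)\,d\theta.$$

We have $z-q=q(1-q)/(q+s)$, $\ z=qf_\nu(q)/f_\nu(1)$, and $1-z=(1-q)f_\nu(q)/f_\nu(0)$. Hence

$$\Lambda_\nu=q(1-q)^2f_\nu(1)\,zH(z)=q^2(1-q)f_\nu(0)\,(1-z)H(z). \tag{17}$$

Let $z'$ be the value of $z$ for $\nu'$. Then $z'\le z$ exactly when $s'\ge s$.

1. We first check that $W''\in\mathcal K$. Let $x=(1-y)p_0+yp_1$. The ratios $y/x$ and $y/(1-x)$ are nondecreasing in $y$, and the ratios $(1-y)/x$ and $(1-y)/(1-x)$ are nonincreasing. If $p_1>p_0$, write
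$$y^3w''(x)=\Big(\frac yx\Big)^3x^3w''(x),\qquad (1-y)^3w''(x)=\Big(\frac{1-y}{1-x}\Big)^3(1-x)^3w''(x).$$
These are nondecreasing and nonincreasing in $y$, respectively. If $p_1<p_0$, interchange the factors $x$ and $1-x$. If $p_1=p_0$, then $W''=0$.

   The substitution $1/y_\theta=(1-\theta)/q+\theta/z$ in the integral defining $B_{W''}(z,q)$ gives
$$zH(z)=q^{-2}\int_0^1(1-\theta)\,y_\theta^3\,W''(y_\theta)\,d\theta.$$
So $zH(z)$ is nondecreasing in $z$. The same substitution applied to $1-y$ shows that $(1-z)H(z)$ is nonincreasing. If $s'\ge s$, the first expression in (17) gives $\Lambda_{\nu'}\le\Lambda_\nu$. If $s'<s$, the second one does.

2. Here $W''$ is again of the form $a/(bc)$, and $z'\le z$. Let $y=(1-\theta)q+\theta z$ and $y'=(1-\theta)q+\theta z'$. Every affine function $a\ge0$ on $[0,1]$ satisfies
$$\frac{1-z}{1-z'}\,a(y')\le\frac{1-y}{1-y'}\,a(y')\le a(y)\le\frac y{y'}\,a(y')\le\frac z{z'}\,a(y').$$
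Apply the lower bound to the numerator of $W''$ and the upper bound to the two factors of its denominator. This gives
$$zH(z)\ge\frac{z'(1-z)}{z(1-z')}\,z'H(z')=\frac{1+1/s'}{1+1/s}\,z'H(z').$$
The first expression in (17) now gives $\Lambda_{\nu'}\le\Lambda_\nu$. ∎

## Appendix B: Proof of Lemma 3

Let $G=V(q)-J(Q)\ge0$ and $N=\sum_{k\ge2}\mathsf E\,m_k[\delta_k]$. We must show that

$$\sum_{k\ge2}\alpha_k\,\mathsf E\,m_k[1]\le120\,(N+G). \tag{18}$$

The difficulty is that $\delta_k$ may vanish at an endpoint, so that fluctuations of $P_k$ near that endpoint contribute little to $m_k[\delta_k]$. We follow such fluctuations toward the stronger receivers using (11). They either persist until some $\delta_j$ accounts for them, or turn into motion of $Q$. In the second case, that motion would be worth more to a weaker receiver, and $G$ accounts for it.

**1) Reduction to one endpoint.** Write $a_k=\delta_k(0)$ and $c_k=\delta_k(1)$. For affine $g$,

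$$B_g(x,y)=\tfrac12(x-y)^2g(v),\qquad v=(x+2y)/3.$$

Here $y+v\le\frac52v$, and $v\le\frac12$ if $y\le\frac14$. Writing $x$ for the argument of the function inside $m_k[\cdot]$, we conclude that

$$m_k[c_k(x+Q_k)]\le\tfrac52\,m_k[\delta_k], \tag{19}$$

$$m_k[a_k+c_k(x+Q_k)]\le\tfrac52\,m_k[\delta_k]\qquad\text{if }Q_k\le\tfrac14. \tag{20}$$

Let $\mathcal A=\{k:\alpha_k>4a_k\}$ and $\mathcal A'=\{k:\alpha_k>4c_k\}$. These sets are disjoint by (10). For $k$ in neither of them, $\alpha_km_k[1]\le4m_k[\delta_k]$.

For $e>0$, let $b_e(x)=\min\{1,(e/x)^3\}$, which belongs to $\mathcal K$. Let $b_0=0$. For $k\in\mathcal A$ we have $\alpha_k\le c_k$, so

$$\lambda_k=\frac{\alpha_k}{4c_k}\in\big(0,\tfrac14\big].$$

With $e=(\lambda_k-Q_k)^+$, we have $1-b_e(x)\le(x+Q_k)/\lambda_k$. Thus (19) gives

$$\alpha_km_k[1]\le\alpha_km_k[b_{(\lambda_k-Q_k)^+}]+10\,m_k[\delta_k].$$

We will prove that

$$\sum_{k\in\mathcal A}\frac{\alpha_k}2\,\mathsf E\,m_k[b_{(\lambda_k-Q_k)^+}]\le\frac{40}3N+28\,G. \tag{21}$$

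The proof uses only (10), (11), and the first expression for $J$ in (2). These are symmetric under $x\mapsto1-x$, so the reflected bound holds for $\mathcal A'$. The left side of (18) is then at most $(10+\frac{160}3)N+112\,G$, as required.

**2) Tokens.** For $\lambda\in[0,1]$, let

$$S_k(\lambda)=\sum_{j=2}^k(\alpha_j-a_j-c_j\lambda),\qquad S_1=0.$$

Since $\delta_j(\lambda)\le a_j+c_j\lambda$, (10) gives

$$S_k(\lambda)-S_j(\lambda)\le u_k(\lambda)-u_j(\lambda),\qquad j\le k. \tag{22}$$

A *token* is a pair $(k,h)$ with $k\in\mathcal A$ and $0<h\le\alpha_k/2$. We call $k$ its index, and measure sets of tokens by Lebesgue measure in $h$. The *height* of the token at $\lambda$ is $S_{k-1}(\lambda)+h$.

For $j<k$, the token *covers $\lambda$ at $j$* if $\lambda\le\lambda_k$ and its height at $\lambda$ exceeds $S_n(\lambda)$ for all $j\le n\le k-1$. Each difference $S_{k-1}-S_n$ is nonincreasing in $\lambda$. So the points covered at $j$ form an interval starting at 0, possibly empty. Call its length $\ell_j$. Then $\ell_{k-1}=\lambda_k$ and $\ell_{j-1}\le\ell_j$, and $\ell_j$ is nondecreasing in $h$.

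If $\lambda\le\lambda_k$, then $S_k(\lambda)\ge S_{k-1}(\lambda)+\alpha_k/2$. So a covering token of index $k$ has height at most $S_k(\lambda)$, whereas a covering token of larger index has height above $S_k(\lambda)$. Hence the tokens that cover $\lambda$ at $j$ have distinct heights, all above $S_j(\lambda)$. This has two consequences.

- **(T1)** A set of tokens that cover $\lambda$ at $j$, with largest index $k$, has measure at most $S_k(\lambda)-S_j(\lambda)$. By (22), this is at most $u_k(\lambda)-u_j(\lambda)$.
- **(T2)** The tokens that cover $\lambda$ at $j$ but not at $j-1$ have heights in $(S_j(\lambda),S_{j-1}(\lambda)]$. Their measure is therefore at most $a_j+c_j\lambda$.

**3) A competing splitting.** Interpolate $Q$ by a continuous martingale $Q(t)$, $0\le t\le K$, which moves from $Q_{j+1}$ to $Q_j$ during *stage* $j$, the interval $[K-j,K-j+1)$. To do this, reveal $Q_j$ through an independent white Gaussian noise channel whose total signal-to-noise ratio grows to infinity during the stage. Reveal the rest of $\mathcal F_j$ at the end of the stage. The added noise affects neither $m_j$ nor (11).

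Let $j(t)$ be the stage that contains $t$, and let $[Q]$ be the quadratic variation. Itô's formula gives

$$J(Q)=\tfrac12\,\mathsf E\int_0^Ku_{j(t)}(Q(t))\,d[Q]_t. \tag{23}$$

For a token $(k,h)$, put $r=Q_k$ and $e_j=(\ell_j-r)^+$ for $j<k$. The token is *alive* from the start of stage $k-1$ until just before the first time $\zeta$ at which

$$|Q(t)-r|\ge e_{j(t)}/3.$$

We set $\zeta=K$ if there is no such time. While the token is alive in stage $j$, we have $e_j>0$ and $Q(t)<r+e_j=\ell_j$. So it covers $Q(t)$ at $j$.

Let $\zeta_k$ be the latest of the following times: the end of stage $k$, and the times $\zeta$ of all tokens of index at least $k$. Among the tokens of one index, the one with the largest $h$ lives longest. So $\zeta_k$ is a maximum of finitely many stopping times. Also $\zeta_K\le\dots\le\zeta_1=K$. Hence $Q_k'=Q(\zeta_k)$ defines a splitting $Q'$ of $q$.

The value $J(Q')$ is given by (23) with $j(t)$ replaced by $j'(t)$, the largest index of a token alive at time $t$. If no token is alive, $j'(t)=j(t)$. Let $M(t)$ be the measure of the tokens alive at time $t$. By (T1),

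$$u_{j'(t)}(Q(t))-u_{j(t)}(Q(t))\ge M(t).$$

Since $J(Q')\le V(q)$, optional stopping and Fubini's theorem give

$$\sum_{k\in\mathcal A}\int_0^{\alpha_k/2}\mathsf E\,(Q(\zeta)-r)^2\,dh=\mathsf E\int_0^KM(t)\,d[Q]_t\le2G. \tag{24}$$

**4) Following one token.** Let $\Psi_e(x)=\int_x^\infty(v-x)b_e(v)\,dv$. Then

$$\Psi_e''=b_e\le1,\qquad 0\le\Psi_e\le\Psi_e(0)=\tfrac32e^2. \tag{25}$$

Suppose the token is alive at the start of stage $j$. Write $e=e_j$, which is known at that time. Let $t_j$ be the earlier of $\zeta$ and the end of the stage, and let $\Phi=\mathsf E[\Psi_e(P_j)|\mathcal F_j]$. Taking expectations conditionally on the start of the stage, (11) and (25) give

$$m_{j+1}[b_e]\le\mathsf E\,\Phi-\Psi_e(Q_{j+1})\le\tfrac12\,\mathsf E\,(Q(t_j)-Q_{j+1})^2+\mathsf E\big[\Phi-\Psi_e(Q(t_j))\big]. \tag{26}$$

If the token dies within the stage, then $|Q(\zeta)-r|=e/3$ by continuity. The last bracket in (26) is then at most $\frac32e^2=\frac{27}2(Q(\zeta)-r)^2$.

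If the token survives the stage, the bracket equals $m_j[b_e]$. This is zero for $j=1$. For $j\ge2$, let $e^*=\max\{e_{j-1},3|Q_j-r|\}\le e_j$, and write

$$m_j[b_{e_j}]=m_j[b_{e^*}]+Z_j,\qquad Z_j=\int_{e^*}^{e_j}m_j[\partial_vb_v]\,dv. \tag{27}$$

There are two cases.

- If $e_{j-1}>3|Q_j-r|$, the token is alive at the start of stage $j-1$. Then $m_j[b_{e^*}]$ is the left side of (26) for that stage.
- Otherwise the token dies at that moment, and (25) gives $m_j[b_{e^*}]\le\frac32(e^*)^2=\frac{27}2(Q(\zeta)-r)^2$.

Set $Z_j=0$ if the token does not survive stage $j$. Iterating (26) and (27), and using the orthogonality of martingale increments, we obtain

$$\mathsf E\,m_k[b_{(\lambda_k-Q_k)^+}]\le14\,\mathsf E\,(Q(\zeta)-r)^2+\sum_{j=2}^{k-1}\mathsf E Z_j. \tag{28}$$

On the event $Q_k\ge\lambda_k$, the token is never alive and every term in (28) vanishes.

**5) Summing over tokens.** Fix $j$ and an outcome. A token that survives stage $j$ has $Q_j\le\frac14$, so we may assume this inequality.

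In the integral defining $Z_j$, substitute $\lambda=r+v$. Then $\ell_{j-1}<\lambda<\ell_j$, so the token covers $\lambda$ at $j$ but not at $j-1$. Also $|Q_j-r|<v/3$, so $y=\lambda-Q_j$ lies between $2v/3$ and $4v/3$. Hence, for $x>0$,

$$\partial_vb_v(x)=\frac{3v^2}{x^3}\,1\{v<x\}\le\frac{27y^2}{4x^3}\,1\{0<y<4x/3\}.$$

For a given $\lambda$, the right side does not depend on the token. By (T2), the integral of $Z_j$ over all tokens is at most $m_j[g]$, where

$$g(x)=\int_0^{4x/3}\frac{27y^2}{4x^3}\big(a_j+c_j(Q_j+y)\big)\,dy=\frac{16}3\big(a_j+c_j(Q_j+x)\big).$$

By (20), $m_j[g]\le\frac{40}3m_j[\delta_j]$. Integrating (28) over all tokens and applying (24) now gives (21). ∎

## Appendix C: Channels that are not interleavable

Consider a binary input channel $Z$ whose output pmf is $p_x$ when $X\sim\mathrm{Bern}(x)$. Let

$$f_Z(x)=-\frac{d^2}{dx^2}I(X;Z)=\sum_z\frac{(p_1(z)-p_0(z))^2}{p_x(z)}.$$

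The less noisy order is the pointwise order of these functions [15]. If $X\to Z\to Z'$ is a Markov chain, then

$$f_Z(x)-f_{Z'}(x)=\sum_{z,z'}\frac{\big(p_1(z,z')p_0(z')-p_0(z,z')p_1(z')\big)^2}{p_x(z,z')\,p_x(z')^2}.$$

Each $p_x(\cdot)/(1-x)$ is nondecreasing in $x$, so $(1-x)^3(f_Z-f_{Z'})$ is nonincreasing.

Suppose that the slotted versions of a four-receiver P-BC are interleavable for arbitrarily small $\Delta$. Apply the last observation to $Z_1$ and $Z_3$, use the order relations in Definition 3, divide by $\Delta$, and let $\Delta\to0$. This gives

$$f_2(\tfrac12)-f_3(\tfrac12)\le8\big(f_1(0)-f_4(0)\big). \tag{29}$$

Take $s_1=s_2=500$, $\ s_3=s_4=300$, and $A_k=s_k$. This channel is less noisy. The left side of (29) is positive and the right side is zero, so (29) fails throughout a neighborhood of these parameters. That neighborhood contains an open set of less noisy channels whose dark noises are not monotone. Part 1 of Theorem 2 applies to all of them.

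## Appendix D: Volume

Two receivers $(A,s)$ and $(A',s')$ with $s<s'$ are incomparable in the less noisy order exactly when

$$\frac s{s'}<\frac A{A'}<\frac{1+s}{1+s'}.$$

This interval lies in $[0,1]$ and has length at most $1/s'$. In the model of Remark 1, the ratio $A/A'$ has density $1/2$ on $[0,1]$, and the larger dark noise satisfies $\mathsf E[1/s']=2/b$. A given pair is therefore incomparable with probability at most $1/b$.

If all pairs are comparable, the receivers can be labeled so that the channel is less noisy. Each dark noise is below 250 with probability at most $250/b$. The union bound gives the estimate in Remark 1.
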